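# Moment Matching Makes Score-Smoothed Sampling NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Score smoothing turns a training set into a generative model without training a network. Yao and Paulin correct its distortion by imposing the mean and covariance of the training mixture. They prove that a variant of their particle sampler, MM-SOLD, is consistent, and leave its complexity open. We show that, unless NP ⊆ BPP, no polynomial-time algorithm samples their target on all training sets, even to Wasserstein error one quarter of the data radius. The difficulty comes from the moment correction. For every set of $N$ points, the uncorrected target can be sampled in time $N^{O(\log(2+\sigma/\delta))}$ up to polynomial factors, where $\sigma$ is the smoothing bandwidth and $\delta$ the component width. For the corrected target we obtain the exponent $O((1+\sigma/\delta)^4)$, and show under the randomized exponential time hypothesis that some power of $\sigma/\delta$ is necessary. The lower bounds are worst-case and use a bandwidth $\sigma$ much larger than the data radius.

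## 1 Introduction

A diffusion model that uses the exact empirical score reproduces its training points. Smoothing that score produces new samples without training [3], and it can adapt to the geometry of the data [4]. Too much smoothing, however, contracts the target toward barycenters.

Yao and Paulin [1] address this contraction with moment-matched score-smoothed overdamped Langevin dynamics (MM-SOLD). Its particles are constrained to have a prescribed mean and covariance, and its large-particle target is a quadratic tilt of the naive smoothed density. Their guarantees for sampling and for estimating the tilt are qualitative. Their later tempering sampler [2] is asymptotically exact, but its analysis also gives no bound on the total running time.

We ask how far these guarantees can be made quantitative. Our contributions are:

1. NP-hardness of sampling the moment-matched target at constant relative accuracy, on instances whose naive target is strongly log-concave. The result also covers the particle equilibrium once the particle count exceeds a fixed polynomial.
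2. A quasi-polynomial sampler for the naive target of every training set.
3. A sampler for the moment-matched target of every training set, which takes polynomial time when $\sigma/\delta$ is bounded.

The closest hardness results concern recovering the parameters of a graphical model from its moments [5, 6]. Those reductions start from an untilted model that is already intractable. Freely chosen quadratic tilts of easy laws can also be hard, as Ising models show [7]. Here the untilted law is log-concave and the tilt cannot be chosen, since one training set determines both the potential and the moments. Our upper bounds use importance sampling along a deterministic flow [9], a Hessian-trace estimate of the kind used for smoothed maxima [10], and mixture approximation in the spirit of [8].

Section 2 defines the targets and Section 3 states the results. Proofs are in the appendix.

## 2 Score smoothing and moment matching

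### 2.1 Concepts and formulations

Let $x_1,\dots,x_N\in\mathbb R^d$, with $N\ge2$ and repetitions allowed. Translate the points to have mean zero, and put
$$
R=\max_i|x_i|,\qquad \hat p=\frac1N\sum_i\mathcal N(x_i,\delta^2I),\qquad \Sigma^*=\frac1N\sum_ix_ix_i^\top+\delta^2I .
$$
Throughout, $g$ is a standard Gaussian vector. The *naive target* is $q\propto e^{-V}$, where $V(z)=-\mathbb E\log\hat p(z+\sigma g)$. Up to a constant, $V(z)=|z|^2/(2\delta^2)-\ell(z)$ with
$$
\ell(z)=\mathbb E\log\sum_i\exp\frac{x_i\cdot(z+\sigma g)-|x_i|^2/2}{\delta^2}.
$$
The function $\delta^2\ell$ is convex and $R$-Lipschitz.

Let $\mathcal C$ be the set of laws with mean zero and covariance $\Sigma^*$. The *moment-matched target* $\rho_N$ minimizes $\mathrm{KL}(\cdot\|q)$ over $\mathcal C$.

For $P\ge d+1$ particles, let
$$
\mathcal M_P=\{Y\in\mathbb R^{P\times d}:\mathbf 1^\top Y=0,\ Y^\top Y=PI\},
$$
with uniform probability measure $\mathcal U$. The row $y_a$ represents the particle $z_a=(\Sigma^*)^{1/2}y_a$. The MM-SOLD equilibrium is $\mu_P\propto e^{-\sum_aV(z_a)}\mathcal U$, and $\mu_P^{(1)}\in\mathcal C$ denotes the law of $z_1$.

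We use two facts from [1, Proposition 1 and its proof]. First, $\mu_P^{(1)}$ converges weakly to $\rho_N$ as $P\to\infty$. Second, $\rho_N$ is the unique member of $\mathcal C$ of the form
$$
p_\theta(z)\propto\exp\{\ell(z)+\lambda\cdot z-\tfrac12z^\top Bz\},\qquad\theta=(\lambda,B),\quad B\succ0. \tag{1}
$$

### 2.2 Model of computation

Algorithms are randomized Turing machines that receive rational $x_i,\delta,\sigma$. The *size* of an input is
$$
S=(\text{its bit length})+R/\delta+\sigma/\delta .
$$
Thus an exponentially small $\delta$ cannot be a source of hardness.

The randomized exponential time hypothesis (ETH) states that bounded-error algorithms for 3-SAT on $n$ variables need time $2^{\Omega(n)}$. Max-Cut on multigraphs with $n$ vertices and at most $n$ edges is NP-hard, and needs time $2^{\Omega(n)}$ under randomized ETH. This follows from the linear-size reductions in [11, Chapter 9], sparsification [12], and padding with isolated vertices.

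## 3 The cost of moment matching

### 3.1 Hardness of the moment-matched target

**Proposition 1 (Hardness at constant accuracy).** There are absolute constants $c,C>0$ and a family of inputs satisfying
$$
S\le d^C,\qquad \tfrac12I\preceq\delta^2\nabla^2V\preceq I,
$$
with the following property. Suppose that on every input of the family an algorithm returns $\widehat Z$ with
$$
W_1(\mathcal L(\widehat Z),\nu)\le R/4,
$$
where $\nu=\rho_N$, or $\nu=\mu_P^{(1)}$ for some $P\ge d^C$.

- (a) If it runs in time $\mathrm{poly}(S)$, then NP ⊆ BPP.
- (b) If it runs in time $N^{(\sigma/\delta)^c}\mathrm{poly}(S)$, then randomized ETH fails.

For $\nu=\rho_N$, the family can be chosen with $\sigma/\delta=\sqrt d$.

The proof is in Appendix A. The training set is a unit circle, perturbed very slightly in additional coordinates. Smoothing averages over the positions on the circle, so to first order each perturbation adds one term to the potential. The moment constraints cancel all quadratic terms, and the quartic terms encode Max-Cut. A term of degree ten then concentrates the two circle coordinates on one of two regular hexagons. The choice of hexagon reveals one bit of a maximum cut.

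The proposition applies to every algorithm. In particular, it covers any discretization of MM-SOLD, tilt estimation followed by Langevin sampling [1], and sequential tempering [2].

### 3.2 The naive target

**Proposition 2 (Quasi-polynomial sampling without the correction).** For every input and every $\epsilon\in(0,1)$, one can sample $q$ to $W_1$ error $\epsilon\delta$ in time
$$
N^{O(\log(2+\sigma/\delta))}\,\mathrm{poly}(S/\epsilon).
$$

For $\sigma>\delta$, a proposal starts at the midpoint of two random training points plus $\sigma g$. It then follows the gradient flow of $-\delta^2V$ for time about $\log(\sigma/\delta)$. The algorithm resamples such proposals by their importance weights. The weights are bounded because $\delta^2\Delta\ell$ can greatly exceed $\log N$ only where the potential is high.

The running time is at most $\exp O(\log^2S)\,\mathrm{poly}(1/\epsilon)$. Hence Proposition 1(b) has no counterpart for $q$.

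### 3.3 Dependence on the bandwidth ratio

**Proposition 3 (Sampling with the correction).** For every input and every $\epsilon\in(0,1)$, one can sample $\rho_N$ to $W_1$ error $\epsilon\delta$ in time
$$
N^{O((1+\sigma/\delta)^4)}\,\mathrm{poly}(S/\epsilon).
$$

Propositions 2 and 3 are proved in Appendix B, with absolute implied constants. The proof also gives an explicit compact set of normalizable tilts that contains the optimum. The dual consistency result of [1] assumes that such a set is supplied.

The experiments of [1] take $\sigma/\delta$ of order $\sqrt d$, whereas those of [2] take it of order one. The first scaling admits NP-hard instances. The second admits a polynomial-time sampler for all training sets.

## 4 Conclusion and discussion

Under randomized ETH, moment matching raises the worst-case exponent of $N$ from at most logarithmic to polynomial in $\sigma/\delta$. Unless NP ⊆ BPP, a polynomial guarantee for MM-SOLD must therefore restrict the data or the bandwidths.

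The hard instances use large, unoptimized polynomial scales. They have $\sigma\gg R$, so they do not follow the nearest-neighbor calibration of $\sigma$ in [1], and they say nothing about typical image data. The optimal power of $\sigma/\delta$ remains open.

## Appendix A. Proof of Proposition 1

The proof has six steps. Step 1 reduces the equilibria to a variational problem. Steps 2 and 3 build the training set and expand its potential. Steps 4 and 5 identify the near-maximizers, and Step 6 completes the reduction. Constants $c,C>0$ are absolute and may change between occurrences.

### Step 1: The equilibria nearly maximize the mean of $\ell$

**Lemma 1 (Near-maximality).** For $P\ge d+1$ and $\epsilon>0$,
$$
\sup_{\nu\in\mathcal C}\mathbb E_\nu[\delta^2\ell]-\mathbb E_{\mu_P^{(1)}}[\delta^2\ell]
\le R\sqrt{\operatorname{tr}\Sigma^*}\Big(\frac{d+2}{\sqrt P}+\epsilon\Big)+\delta^2d\log\Big(1+\frac{2\sqrt d}\epsilon\Big).
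$$
The same bound with $P=\infty$ holds for $\rho_N$.

*Proof.* Write $\mathcal E(Y)=P^{-1}\sum_a\delta^2\ell(z_a)$ and $b=R\sqrt{\operatorname{tr}\Sigma^*}$. Fix $\nu\in\mathcal C$. By Carathéodory's theorem we may assume that $\nu$ has at most $(d+2)^2$ atoms, without changing its first two moments or $\mathbb E_\nu\ell$.

Put $\lfloor P\nu(\{z\})\rfloor$ particles at each atom $z$, and put the remaining particles at the barycenter of the unused mass. That mass is at most $(d+2)^2/P$. By Cauchy–Schwarz, this configuration has
$$
\mathcal E\ge\mathbb E_\nu[\delta^2\ell]-b(d+2)/\sqrt P .
$$
It satisfies $\mathbf 1^\top Y=0$ and $Y^\top Y\preceq PI$. The vector of singular values of $Y/\sqrt P$ is a convex combination of sign vectors, so $Y$ lies in the convex hull of $\mathcal M_P$. Since $\mathcal E$ is convex, some $Y^*\in\mathcal M_P$ has $\mathcal E(Y^*)\ge\mathcal E(Y)$.

On the Frobenius ball of radius $\epsilon\sqrt P$ about $Y^*$, we have $\mathcal E\ge\mathcal E(Y^*)-b\epsilon$. The volume bound covers $\mathcal M_P$ by at most $(1+2\sqrt d/\epsilon)^{Pd}$ such balls centered on $\mathcal M_P$. By orthogonal invariance, they all have the same $\mathcal U$-measure.

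Finally, $\sum_a|z_a|^2$ is constant on $\mathcal M_P$, so $\mu_P\propto e^{P\mathcal E/\delta^2}\mathcal U$. Since $\mathrm{KL}(\mu_P\|\mathcal U)\ge0$,
$$
\mathbb E_{\mu_P}\mathcal E\ge\frac{\delta^2}P\log\int e^{P\mathcal E/\delta^2}d\mathcal U .
$$
Restricting the integral to the ball about $Y^*$ proves the bound. It passes to $\rho_N$ because $\ell$ is Lipschitz and the second moments are fixed. ∎

### Step 2: The training set

Take a loopless multigraph on $\{1,\dots,n\}$ with $m\le n$ edges, each carrying a sign $J_{uv}$. Let
$$
\mathcal H(s)=\sum_{uv}J_{uv}s_us_v,\qquad s\in\{\pm1\}^n,
$$
and let $\mathcal H_*\ge0$ be its maximum. Assume $n$ is large, and set
$$
r=n^4,\quad k=r(2n+2)+m+3,\quad\eta=n^{-40},\quad t=\frac1\sigma=n^{-230},\quad\delta=n^{-1200}.
$$
Write $z=(y,w)$, where $y\in\mathbb R^2\cong\mathbb C$ and $w=(a_v,b_v)_{v=0}^n$. Thus $d=2n+4$, and vertex $0$ is auxiliary.

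We use three kinds of sets of unit vectors in the $w$-space:

- the *segments* $\{\pm e_j\}$, one for each coordinate;
- the two *squares* $\{(\pm e_{a_0}\pm e_{a_1})/\sqrt2\}$ and $\{(\pm e_{b_0}\pm e_{b_1})/\sqrt2\}$;
- the sets $K_{uv}^J$, consisting of the eight vectors supported on $a_u,b_u,a_v,b_v$ whose four entries are $\pm\frac12$ and have a product of sign $J$.

Each set is centrally symmetric. Its sum $\sum\kappa\kappa^\top$ is twice the projection onto its coordinates.

Let $p_i$, $0\le i<12k$, be the point of the unit circle at angle $2\pi i/(12k)$. Attach a set $K(i)$ to $p_i$ as follows. At $i=lk$, attach the *probe* $K_{02}^{(-1)^l}$. Along each of the twelve arcs between probes, attach the same list of $k-1$ sets: every segment $r$ times, both squares, and $K_{uv}^{J_{uv}}$ for every edge. The training points are
$$
(p_i,\eta\kappa),\qquad\kappa\in K(i).
$$
All have norm $R=\sqrt{1+\eta^2}$.

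We adjust the covariance by repeating points, in the same way on every arc. First add $2rn$ copies of each of the four points with $\kappa=\pm(e_{a_0}+e_{a_1})/\sqrt2$ or $\kappa=\pm(e_{b_0}+e_{b_1})/\sqrt2$. Then repeat the pairs of points on segments until $\sum\kappa\kappa^\top$, taken over one arc and one probe, has all diagonal entries equal to $2r(n+2)$. This is possible because the original entries are even and at most $4r$.

Now $N=24r(n+2)(2n+2)$ and the data are centered. The matrix $\Sigma^*$ has $y$-block $(\frac12+\delta^2)I_2$, and each $w$-coordinate has variance
$$
\tau^2=\frac{\eta^2}{2n+2}+\delta^2 .
$$
Its only off-diagonal entries are at $(a_0,a_1)$ and $(b_0,b_1)$. They equal $\varrho\tau^2$ with $1-3/n\le\varrho\le1$.

Define
$$
F(z)=\mathbb E\max_ix_i\cdot(z+g),\qquad\alpha=\eta\tau^4/k\asymp n^{-207}.
$$
Then $0\le\delta^2\ell(z)+R^2/2-\sigma F(tz)\le\delta^2\log N$. Apply Lemma 1 with $\epsilon=\delta^2$ and $P\ge n^{4600}$. Its error is $O(n^{-2299})$, whereas $\alpha t^9n^{-2}\asymp n^{-2279}$. Hence both $\nu=\mu_P^{(1)}$ and $\nu=\rho_N$ satisfy
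$$
\nu\in\mathcal C,\qquad\mathbb E_\nu F(tZ)\ge\sup_{\nu'\in\mathcal C}\mathbb E_{\nu'}F(tZ)-\alpha t^{10}n^{-2}. \tag{2}
$$
This is the only property of $\nu$ used below.

### Step 3: Expansion of the potential

For a smooth even function $f$, let $f^{[j]}$ be its Taylor term of degree $j$ at zero. Put
$$
\mathsf Rf=f-f^{[0]}-f^{[2]},\qquad\psi(z)=\min(|z|^2,|z|^4).
$$
Gaussian integration by parts bounds every $j$th unit directional derivative of $\mathbb Ef(z+g)$ by $\sqrt{j!}\,\|f(z+g)\|_{L^2}$. If $f$ is 1-Lipschitz and $j\ge1$, it also gives the bound $\sqrt{(j-1)!}$. In particular, the smoothing of an even 1-Lipschitz function has remainder $\mathsf R$ at most $C\psi$ in absolute value.

Let $i(y)$ maximize $p_i\cdot y$, and define
$$
h_i(w)=\max_{\kappa\in K(i)}\kappa\cdot w,\qquad\Phi_i(w)=\mathbb Eh_i(w+g),\qquad\pi_i(y)=\mathbb P(i(y+g)=i).
$$
Decompose
$$
F=F_0(y)+\frac\eta kF_1(w)+\eta F_2(y,w)+F_3(y,w),
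$$
where
$$
F_0=\mathbb E\max_ip_i\cdot(y+g),\qquad F_1=\frac1{12}\sum_i\Phi_i,\qquad F_2=\sum_i\Big(\pi_i-\frac1{12k}\Big)\Phi_i .
$$
All four terms are even and invariant under rotation of $y$ by $\pi/3$. We repeatedly use that a polynomial in $y$ of degree below six with this invariance is radial.

*The circle term.* Let $\phi(x)=\mathbb E|x+g|$ on $\mathbb R$. Its second derivative is twice the Gaussian density, so $\mathsf R\phi\le-c\psi$ and $\phi^{[4]}=-c_0x^4$ with $c_0>0$. We also have
$$
\max_ip_i\cdot y=\frac14\sum_i|(p_{i+1}-p_i)\cdot y|.
$$
It follows that $\mathsf RF_0\le-c\psi(y)$ and $F_0^{[4]}=-c_1|y|^4$, with $c\le c_1\le C$.

*The graph term.* The function $F_1$ is $r\sum_j\phi(w_j)$ plus smoothed even 1-Lipschitz functions of total weight $m+3$. Since $\sum_j\psi(w_j)\ge\psi(w)/(2n+2)^2$,
$$
\mathsf RF_1\le(-cr/n^2+Cn)\psi(w)\le-\psi(w).
$$
In its four coordinates, the support function of $K_{uv}^J$ is
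$$
\frac12\Big(\sum_j|w_j|-\min_j|w_j|\Big)+\frac J2\min_j|w_j|\,\operatorname{sgn}\prod_jw_j. \tag{3}
$$
The first part is even in each coordinate, as are the support functions of the squares. The smoothing of the second part is odd in each coordinate. Its first Taylor term is $J\gamma a_ub_ua_vb_v$, where
$$
\gamma=\tfrac12\mathbb E\big[\min_{j\le4}|g_j|\,|g_1g_2g_3g_4|\big]>0 .
$$
The odd parts of the probes cancel in $F_1$. Therefore
$$
F_1^{[4]}=-c_0r\sum_jw_j^4+\mathcal Q\big((w_j^2)_j\big)+\gamma\sum_{uv}J_{uv}a_ub_ua_vb_v, \tag{4}
$$
where $\mathcal Q$ is a quadratic form of operator norm at most $Cn$.

*The coupling term.* For fixed $w$, the function $F_2$ is the smoothing of a function of $\arg y$ that has mean zero and is bounded by $|w|+2$. Its Taylor terms in $y$ of degree below six are radial and have zero circular mean, so they vanish. Thus
$$
|F_2|\le C(1+|w|)\min(|y|^6,1).
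$$
In particular $\mathsf RF_2=F_2$ and $F_2^{[4]}=0$. Separating the cases $|w|\le1$ and $|w|>1$ gives
$$
\eta|F_2|\le C\eta\big(\psi(y)+\sqrt{\psi(y)\psi(w)}\big)\le C\eta^{1/2}\psi(y)+C\eta^{3/2}\psi(w).
$$

*The error term.* The function $F_3$ is the smoothing of
$$
f_3=\max_i\{p_i\cdot y+\eta h_i(w)\}-p_{i(y)}\cdot y-\eta h_{i(y)}(w)\in[0,\eta|w|].
$$
This vanishes unless $|(p_i-p_j)\cdot y|\le\eta|w|$ for some $i\ne j$. As $|p_i-p_j|\ge c/k$, that event has probability at most $Ck^3\eta|w|$ when $y$ is any translate of a standard Gaussian. Consequently,
$$
0\le F_3\le Ck^3\eta^2(|w|^2+d),\qquad\sup_{|z|\le1}\|f_3(z+g)\|_{L^2}\le C(k\eta\sqrt d)^{3/2}.
$$
Put $\eta'=n^{-6}\eta/k$. Both $k^3\eta^2d$ and $(k\eta\sqrt d)^{3/2}$ are $o(\eta')$. Using the derivative bounds on the unit ball and the growth bound outside it, we obtain
$$
|F_3^{[j]}(z)|\le\eta'|z|^j\quad(j\le10),\qquad|\mathsf RF_3|\le\eta'\psi. \tag{5}
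$$
In $F_3^{[j]}$, the coefficient of any monomial in $y$ is then at most $C\eta'$ for $|w|=1$. To see this, restrict to the three-dimensional space spanned by the $y$-plane and $w$, and use equivalence of norms on polynomials.

Adding the four estimates and using $\psi(z)\le4\psi(y)+4\psi(w)$ gives the global bound
$$
\mathsf RF(z)\le-c(\eta/k)\,\psi(z). \tag{6}
$$

### Step 4: The small coordinates maximize $\mathcal H$

Put
$$
\omega=w/\tau,\qquad\zeta=|y|^2-1-2\delta^2,\qquad\xi=\sum_j(\omega_j^2-1)^2,\qquad s_v=\operatorname{sgn}(a_vb_v),
$$
with $\operatorname{sgn}0=1$. By evenness, rotation invariance and (5),
$$
F_3^{[4]}=Q_0|y|^4+|y|^2Q_2(w)+Q_4(w),\qquad|Q_j(w)|\le C\eta'|w|^j,
$$
where $Q_j$ is homogeneous of degree $j$. Using (4) and completing squares, we find a polynomial $\Pi$ of degree two, with $|\Pi|\le C(1+|z|^2)$, such that
$$
\begin{aligned}
F^{[4]}-\Pi={}&-(c_1-Q_0)\zeta^2+\zeta Q_2(w)+Q_4(w)\\
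&+\alpha\Big[-c_0r\xi+\mathcal Q\big((\omega_j^2-1)_j\big)+\frac\gamma{\tau^4}\sum_{uv}J_{uv}a_ub_ua_vb_v\Big].
\end{aligned}
$$
Since $|\omega|^4\le C(n^2+n\xi)$, the first line is at most $-c\zeta^2+C\alpha n^{-6}(n^2+n\xi)$. A product of four of the $|\omega_j|$ differs from one by at most $2\sqrt\xi+\xi$. The bracket is therefore at most $\gamma\mathcal H(s)-cr\xi+Cn\sqrt\xi$. As $r=n^4$,
$$
\alpha^{-1}(F^{[4]}-\Pi)\le\gamma\mathcal H(s)-\zeta^2-\xi+Cn^{-2}. \tag{7}
$$
When $\zeta=\xi=0$, the left side is also at least $\gamma\mathcal H(s)-Cn^{-2}$.

Define
$$
\Theta(z)=\alpha^{-1}\big(t^{-4}(\mathsf RF)(tz)-\Pi(z)\big).
$$
For $|z|\le1/\eta$, Taylor's theorem shows that $\Theta$ differs from the left side of (7) by at most $Ct^2\eta^{-6}/\alpha\le n^{-2}$. For $|z|>1/\eta$, (6) gives
$$
\alpha\Theta\le-c|z|^2/(k\eta)+C(1+|z|^2)\le-1 .
$$
Let $\mathcal G=\{\mathcal H(s)=\mathcal H_*,\ \zeta^2+\xi\le1/n\}$. Since $\mathcal H$ is integer-valued, we have everywhere
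$$
\Theta\le\gamma\mathcal H_*+Cn^{-2}-n^{-1}\mathbf 1_{\mathcal G^c}. \tag{8}
$$

We next exhibit a law in $\mathcal C$ that nearly attains this bound. Let $s^*$ maximize $\mathcal H$. Take independently a uniform $y$ on the circle $\zeta=0$, uniform signs $\chi,\chi_1,\dots,\chi_n$, and signs $\chi',\chi''$ of mean $\varrho$. Set
$$
a_v=\tau\chi_v,\quad b_v=\tau\chi_v\chi s_v^*\quad(v\ge1),\qquad a_0=\chi'a_1,\quad b_0=\chi''b_1 .
$$
This law has mean zero and covariance $\Sigma^*$. It has $\zeta=\xi=0$ and $(s_1,\dots,s_n)=\chi s^*$, so $\mathbb E\Theta\ge\gamma\mathcal H_*-Cn^{-2}$.

On $\mathcal C$, the expectation of $\Theta$ equals $\alpha^{-1}t^{-4}\mathbb EF(tZ)$ plus a constant. Hence (2) and (8) imply
$$
\nu(\mathcal G^c)\le C/n .
$$
Moreover, $\mathbb E_\nu(a_0-a_1)^2=\mathbb E_\nu(b_0-b_1)^2\le6\tau^2/n$. On $\mathcal G$, two $w$-coordinates of opposite signs differ by at least $\tau$. Therefore
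$$
\nu\big(\mathcal G\cap\{s_0=s_1\}\big)\ge1-C/n. \tag{9}
$$

### Step 5: The circle coordinates reveal one bit

Consider the four disjoint groups of coordinates
$$
\{a_0\},\quad\{b_0\},\quad\{a_1,\dots,a_n\},\quad\{b_1,\dots,b_n\}.
$$
Changing all signs in one group preserves every segment, square and edge set, and it reverses the sign of each probe. Rotating $y$ by $\pi/6$ has the same effect on the attached sets. Their composition therefore preserves $F$.

Expand $F$ through degree ten in $y,\bar y,w$. Invariance under rotation by $\pi/3$ allows $y^j\bar y^{j'}$ only when $j-j'\in\{0,\pm6\}$. If $j-j'=\pm6$, the coefficient must be odd in each of the four groups, so it has degree at least four. The only nonradial terms are thus $y^6$ and $\bar y^6$ multiplied by quartic forms in $w$.

Apart from $F_3$, only the odd parts of the probes in (3) contribute to these terms, because everything else is invariant under rotation by $\pi/6$. These odd parts are multiplied by
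$$
\sum_l(-1)^l\pi_{lk}(y)=\mathbb E\big[\Xi(g)e^{y\cdot g-|y|^2/2}\big],
$$
where $\Xi=(-1)^l$ on the sector $\{i(\cdot)=lk\}$ and $\Xi=0$ elsewhere. The function $\Xi$ is even in the angle, has no angular harmonics below six, and satisfies
$$
\mathbb E[\Xi(g)\cos(6\arg g)]=\frac2\pi\sin\frac\pi{2k}.
$$
In two dimensions $\mathbb E|g|^6=48$, and the coefficient of $\cos6x$ in $\cos^6x$ is $1/32$. The first Taylor term of the multiplier is therefore
$$
\frac1{6!}\mathbb E[\Xi(g)(y\cdot g)^6]=\frac{\sin(\pi/(2k))}{240\pi}\operatorname{Re}y^6 .
$$

Write $\vartheta=\arg y$. On $\mathcal G$ we have $|z|\le2$ and $|w|^4\le Cn^2\tau^4$. By (5), the nonradial contribution of $F_3$ to the Taylor polynomial at $tz$ is $O(\alpha t^{10}n^{-4})$. The Taylor remainder of $F$ is $O(t^{12})$. Hence, on $\mathcal G$,
$$
F(tz)=A_0(|y|,w)+\alpha t^{10}\big[A_1(|y|,w)\,s_0s_2\cos6\vartheta+O(n^{-2})\big], \tag{10}
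$$
for functions $A_0,A_1$ with $A_1\ge c$.

Modify a sample from $\nu$, keeping $(|y|,w)$ fixed. On $\mathcal G$, replace $\vartheta$ by a uniform choice among the six solutions of $\cos6\vartheta=s_0s_2$. Off $\mathcal G$, rotate by a uniform multiple of $\pi/3$, which leaves $F$ unchanged. Membership in $\mathcal G$ is unaffected.

The new law is invariant under rotation by $\pi/3$, so it still belongs to $\mathcal C$. Comparing it with $\nu$ through (2) and (10) gives
$$
\mathbb E_\nu\big[\mathbf 1_{\mathcal G}(1-s_0s_2\cos6\vartheta)\big]\le Cn^{-2}. \tag{11}
$$

### Step 6: The reduction

Define the hexagons $X_\pm=\{y\in\mathbb C:y^6=\pm1\}$. Suppose all maximizers of $\mathcal H$ have the same value $\varsigma$ of $s_1s_2$. By (9) and (11), $\operatorname{dist}(y,X_\varsigma)\to0$ in $\nu$-probability as $n\to\infty$, uniformly over graphs.

The function
$$
f(z)=\operatorname{dist}(y,X_-)-\operatorname{dist}(y,X_+)
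$$
is 2-Lipschitz and bounded by $2\sin(\pi/12)=0.517\ldots$ in absolute value. It equals $\pm2\sin(\pi/12)$ on $X_\pm$. Thus $W_1(\mathcal L(\widehat Z),\nu)\le R/4$ implies
$$
\varsigma\,\mathbb Ef(\widehat Z)\ge0.517-R/2-o(1)\ge0.01 .
$$
The sign of an average over $O(\log n)$ independent runs equals $\varsigma$ with probability at least $1-n^{-2}$.

If maximizers with both values of $s_1s_2$ exist, either sign is acceptable. In all cases we learn a value $\varsigma$ attained by some maximizer. Substitute $s_2=\varsigma s_1$, delete loops, and repeat with the next vertex, keeping eliminated vertices as isolated ones. After $n-1$ rounds we have a maximizer with probability at least $1-1/n$. Taking all initial signs $J_{uv}=-1$ solves Max-Cut.

To obtain rational inputs, round the points to accuracy $2^{-n}$ and recenter them. This changes $\delta^2\ell(z)$ by at most $2^{-n}\mathrm{poly}(n)(1+|z|)$. A linear map within $2^{-n}\mathrm{poly}(n)$ of the identity carries the new moment class onto the old one. The images of the new equilibria therefore still satisfy (2), and the argument is unchanged.

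All parameters are polynomial in $n$, which proves (a). Since $\sigma/\delta=n^{1430}$, the time in (b) is $2^{o(n)}$ for small $c$, which proves (b).

Gaussian integration by parts gives $0\preceq\delta^2\nabla^2\ell\preceq(R/\sigma)I$, and hence the stated bounds on $\nabla^2V$. Finally, appending zero coordinates to the data replaces $\rho_N$ by $\rho_N\otimes\mathcal N(0,\delta^2I)$, by the uniqueness in (1). Padding to $d=(\sigma/\delta)^2$ proves the last assertion. ∎

## Appendix B. Proofs of the upper bounds

Rescale so that $\delta=1$. Write
$$
L=\log N,\quad U(z)=\ell(z)-\tfrac12|z|^2,\quad u_i(z)=x_i\cdot z-\tfrac12|x_i|^2,\quad x_{ij}=\tfrac12(x_i+x_j).
$$
Jensen's inequality gives
$$
\ell\ge\log\sum_ie^{u_i}. \tag{12}
$$
In particular, $U_*:=\max U\ge0$.

### B.1 An envelope and a trace bound

Fix $z$. Given $g$, draw an index $\iota$ with probabilities proportional to $e^{u_i(z+\sigma g)}$. Let $\iota'$ have the same marginal law and be independent of $(\iota,g)$. The entropy formula for a log-sum-exp and Gaussian integration by parts give
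$$
\begin{gathered}
\ell(z)\le\mathbb Eu_\iota(z)+\sigma\,\mathbb E[g\cdot(x_\iota-x_{\iota'})]+L,\\
\nabla\ell(z)=\mathbb Ex_\iota,\qquad\mathbb E[g\cdot(x_\iota-x_{\iota'})]=\sigma\Delta\ell(z).
\end{gathered} \tag{13}
$$
For $B\succ0$, write $\|x\|^2=x^\top B^{-1}x$ and
$$
M(B)=\mathbb E\max_{i,j}\frac{(g\cdot(x_i-x_j))^2}{\|x_i-x_j\|^2},
$$
with $0/0=0$. This is the expected maximum of $(e\cdot B^{1/2}g)^2$ over at most $\binom N2$ unit vectors $e$. From $\mathbb Ee^{g_1^2/4}=\sqrt2$ and Jensen's inequality, $M(I)\le8L$. Splitting $B^{1/2}g$ into Gaussian vectors with covariances $\min(B,2I)$ and $(B-2I)_+$ gives
$$
M(B)\le32L+2\operatorname{tr}(B-2I)_+. \tag{14}
$$

**Lemma 2 (Midpoint envelope).** Every density (1) satisfies $p_\theta\le N^2e^{2\sigma^2M(B)}\mu_\theta$, where $\mu_\theta$ is an explicit mixture of $N^2$ Gaussians. Moreover,
$$
U(z)\le(1+16\sigma^2)L-\tfrac12\min_{i,j}|z-x_{ij}|^2. \tag{15}
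$$

*Proof.* Apply $ab\le a^2/8+2b^2$ to the middle term in (13). Since $\iota$ and $\iota'$ have the same law,
$$
\ell(z)\le L+2\sigma^2M(B)+\max_{i,j}\Big\{\frac{u_i(z)+u_j(z)}2+\frac{\|x_i-x_j\|^2}8\Big\}.
$$
Taking $B=I$ gives (15).

In general, exponentiate the term in braces, multiply by $e^{\lambda\cdot z-z^\top Bz/2}$, and call its integral $m_{ij}$. The parallelogram identity gives $m_{ij}=\sqrt{m_{ii}m_{jj}}$, so $\sum_{i,j}m_{ij}\le N\sum_im_{ii}$. By (12), the normalizer of (1) is at least $\sum_im_{ii}$. Replacing the maximum by a sum proves the claim. ∎

Define the gap
$$
G(z)=U_*-U(z)-\tfrac12|\nabla U(z)|^2 .
$$
Convexity of $\ell$ gives
$$
U(z+v)\ge U(z)+v\cdot\nabla U(z)-\tfrac12|v|^2. \tag{16}
$$
Taking $v=\nabla U(z)$ shows that $G\ge0$.

**Lemma 3 (Trace bound).** If $\sigma\ge1$, then $\Delta\ell\le33L+G/\sigma^2$ everywhere.

*Proof.* Put $D=\Delta\ell(z)$ and $v^2=\mathbb E|x_\iota-\mathbb Ex_\iota|^2$. By (13) and Cauchy–Schwarz, $\sigma^2D^2\le2v^2M(I)\le16Lv^2$. Completing the square in (13) gives
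$$
U+\tfrac12|\nabla U|^2\le-v^2/2+\sigma^2D+L .
$$
Since $U_*\ge0$, we conclude that
$$
G/\sigma^2\ge\frac{D^2}{32L}-D-L\ge D-33L .\qquad∎
$$

### B.2 From domination to an algorithm

We use three routine reductions.

*Truncation.* If $B\succeq aI$ and $|\lambda|\le R$, integration by parts against the vector field $|z|^2z$ gives
$$
(\mathbb E_{p_\theta}|Z|^4)^{1/4}\le2R/a+\sqrt{(d+2)/a}. \tag{17}
$$
Conditioning on the ball of radius $r_0$ moves this law by at most $2\mathbb E|Z|^2/r_0$ in $W_1$.

*Freezing the noise.* Replace the expectation in $\ell$ by an average over independent draws. Call the result $\hat\ell$, and shift it for the analysis so that $\hat\ell(0)=\ell(0)$. It is convex, with $|\nabla\hat\ell|\le R$ and $\nabla^2\hat\ell\preceq R^2I$.

The first three derivatives of each summand are bounded by a polynomial in $R$. Apply Hoeffding's inequality on a net of the ball of radius $r_1$. With $\mathrm{poly}(S,r_1,1/\epsilon')$ draws, the functions $\hat\ell,\nabla\hat\ell,\Delta\hat\ell$ are uniformly $\epsilon'$-accurate on that ball with probability at least $1-\epsilon'$.

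*Resampling.* Suppose $\pi\le W\mu$, where $\mu$ can be sampled and $\pi/\mu$ is computable up to a constant. Draw $J$ points from $\mu$ and select one with probability proportional to $\pi/\mu$, returning zero if all weights vanish. By Jensen's inequality the output law dominates $J\pi/(W+J-1)$. Its total variation error is therefore at most $W/J$.

On the ball of radius $r_0$, we have $W_1\le2r_0\,\mathrm{TV}$. Thus Lemma 2 yields a sampler for $p_\theta$ with $W_1$ error $\epsilon$ in time
$$
e^{2\sigma^2M(B)}\,\mathrm{poly}(S,\|B\|_{\rm op},1/a,1/\epsilon). \tag{18}
$$
Here and below, the formulas amplify rounding errors by at most the exponential of a polynomial, so polynomially many bits suffice.

### B.3 Proof of Proposition 2

For $\sigma\le1$, apply (18) with $\theta=(0,I)$. Assume now that $\sigma>1$.

**Step 1: The proposal.** Set
$$
T=\lceil(4R^2+4)\log\sigma\rceil,\qquad h=\sigma^{1/T}-1 .
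$$
Then $h\le1/(2R^2+2)$ and $hT\le2\log\sigma$. The map
$$
\Psi(z)=z-h\nabla U(z)=(1+h)z-h\nabla\ell(z)
$$
is a diffeomorphism. Its inverse at $z_0$ is the fixed point of the contraction $z\mapsto(z_0+h\nabla\ell(z))/(1+h)$.

Let $\nu_0=N^{-2}\sum_{i,j}\mathcal N(x_{ij},\sigma^2I)$, and let $\nu_T$ be its image under $\Psi^{-T}$. The density of $\nu_T$ is given by the change of variables formula.

**Step 2: A pointwise bound.** For $\sigma^{-2}\le\beta\le1$, put
$$
f_\beta=(\beta/2\pi)^{d/2}e^{\beta(U-U_*)}.
$$
By (16),
$$
U(\Psi(z))-U_*\ge(1+h)^2(U(z)-U_*)+(2h+h^2)G(z).
$$
Since $1-x\ge e^{-2x}$ on $[0,\frac12]$, we also have $\det\nabla\Psi\ge(1+h)^de^{-2h\Delta\ell}$. With $\beta'=(1+h)^2\beta$, Lemma 3 now gives
$$
f_\beta(\Psi(z))\det\nabla\Psi(z)\ge f_{\beta'}(z)\,e^{2h(\beta G-\Delta\ell)}\ge f_{\beta'}(z)\,e^{-66hL}.
$$
By (15), $f_{1/\sigma^2}\le N^{19}\nu_0$. By (16) at a maximizer of $U$, $\int f_1\ge1$. Iterating $T$ times yields
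$$
q\le f_1\le N^{19+132\log\sigma}\,\nu_T. \tag{19}
$$

**Step 3: Implementation.** Truncate to a ball of polynomial radius $r_0$, and replace $\ell$ by $\hat\ell$. The first $T$ iterates of a point of this ball under the resulting map $\Psi$ stay within radius $r_1=\sigma(r_0+R)$.

Keep the original constant $U_*$. Choose the freezing accuracy so that $U$, $G$ and $\Delta\ell$ each change by at most one on the larger ball. Convexity is preserved, so Step 2 applies with an additional loss of at most $e^{5h}$ per iteration. Hence (19) holds for the truncated frozen target and its own proposal, with an extra factor $C\sigma^{10}$. Resampling, with a sufficiently small inverse-polynomial $\epsilon'$, completes the proof. ∎

### B.4 Proof of Proposition 3

**Step 1: A compact set containing the optimal tilt.** Put $A=64(1+\sigma^2)L$. We claim that the parameter $\theta_*=(\lambda,B)$ of $\rho_N$ lies in the convex set
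$$
\mathcal K=\{(\lambda,B):\ |\lambda|\le R,\ \ B\succeq e^{-1-A}I,\ \ \operatorname{tr}(B-2I)_+\le2A\}.
$$
Integration by parts gives $\lambda=-\mathbb E_{\rho_N}\nabla\ell$, so $|\lambda|\le R$.

Equations (12) and (15) imply $\hat p/q\le N^{2+16\sigma^2}$. The quadratic function $\log(\rho_N/q)$ has the same nonnegative mean under $\hat p$ as under $\rho_N$. Therefore $\mathrm{KL}(\hat p\|\rho_N)\le\mathrm{KL}(\hat p\|q)$, and
$$
\frac1N\sum_i\mathrm{KL}(\mathcal N(x_i,I)\|\rho_N)\le\mathrm{KL}(\hat p\|\rho_N)+L\le(3+16\sigma^2)L. \tag{20}
$$
Direct calculation from (1) gives
$$
\begin{aligned}
&\mathrm{KL}(\mathcal N(x_i,I)\|\rho_N)-\mathrm{KL}(\mathcal N(x_i,B^{-1})\|\rho_N)\\
&\quad=\tfrac12(\operatorname{tr}B-d-\log\det B)-\mathbb E\ell(x_i+g)+\mathbb E\ell(x_i+B^{-1/2}g).
\end{aligned}
$$
By (12), the last term is at least $|x_i|^2/2$. By (15) with bandwidth $\sqrt{1+\sigma^2}$,
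$$
\mathbb E\ell(x_i+g)\le|x_i|^2/2+(17+16\sigma^2)L .
$$
Averaging over $i$ and using (20), we obtain
$$
\operatorname{tr}B-d-\log\det B\le A .
$$
The function $x-1-\log x$ is at least both $(x-2)_+/2$ and $-1-\log x$. Applying this to the eigenvalues of $B$ proves the claim.

**Step 2: Optimizing the dual.** Call a quantity *admissible* if it is at most $N^{O((1+\sigma)^4)}\mathrm{poly}(S/\epsilon)$. By (14), (17) and (18), the fourth moment of $p_\theta$ is admissible uniformly on $\mathcal K$. So is the cost of sampling $p_\theta$ to any accuracy whose inverse is admissible. The diameter of $\mathcal K$ is polynomial. Projection onto $\mathcal K$ rescales $\lambda$, clips the small eigenvalues of $B$, and soft-thresholds those above two.

As in [1], consider the convex dual
$$
\mathcal D(\theta)=\log\int e^{\ell(z)+\lambda\cdot z-z^\top Bz/2}\,dz+\tfrac12\operatorname{tr}(B\Sigma^*).
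$$
It satisfies
$$
\nabla\mathcal D(\theta)=\mathbb E_{p_\theta}\big(Z,\tfrac12(\Sigma^*-ZZ^\top)\big),\qquad\mathcal D(\theta)-\mathcal D(\theta_*)=\mathrm{KL}(\rho_N\|p_\theta).
$$
For any admissible $1/\epsilon'$, one truncated sample gives a gradient estimate with conditional bias at most $\epsilon'$ and an admissible norm bound $\Gamma$. Here the fourth moment controls the truncation bias.

Run $T$ projected stochastic gradient steps of size $\operatorname{diam}(\mathcal K)/(\Gamma\sqrt T)$, and let $\bar\theta$ be the average iterate. Telescoping the squared distance to $\theta_*$ gives
$$
\mathbb E\,\mathrm{KL}(\rho_N\|p_{\bar\theta})\le\operatorname{diam}(\mathcal K)\big(\Gamma/\sqrt T+\epsilon'\big).
$$
Two laws with second moments at most $m_2$ satisfy $W_1\le2\sqrt{m_2\,\mathrm{TV}}$. By Pinsker's inequality, admissible values of $1/\epsilon'$ and $T$ therefore make $\mathbb EW_1(\rho_N,p_{\bar\theta})\le\epsilon/2$. Return one sample from $p_{\bar\theta}$ with error $\epsilon/2$. ∎
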